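# Parity checks are the best nodes of large degree for data compression on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse random constraint satisfaction problem defines a lossy compressor, whose function nodes may be parity checks or arbitrary Boolean gates. Non-linear gates were introduced to make encoding tractable. We ask whether any of them can also beat parity checks under optimal encoding. The source is binary and unbiased, and the inputs of the nodes are randomly chosen and randomly negated. For every rate in $(0,1)$ and every sufficiently large number $K$ of inputs, we prove that the answer is no. Every gate other than parity and its negation has a strictly larger asymptotic distortion, even if it differs from parity in one entry of its truth table, and so does every mixture that uses such gates. We also prove that the parity coder improves strictly with $K$, at every such rate and for all $K$. Finally, as $K$ grows, independent random balanced gates approach the Shannon bound with exactly half the exponent of parity checks.

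## I. INTRODUCTION

Sparse random graphs give a simple way of turning a spin glass into a source code. Each bit of the message controls one constraint, and a ground state of the resulting constraint satisfaction problem (CSP) serves as the compressed word. With parity checks as constraints one obtains the Parity Source Coder, a low-density generator matrix code. Ciliberti, Mézard and Zecchina [1,2] proposed replacing the checks by non-linear nodes, on which their message passing encoder converges. Their cavity computations, for symmetric and for random nodes, give distortions close to that of parity. Parity is the benchmark in that work, but it is only one of $2^{2^K}$ nodes with $K$ inputs. Here we ask which node is the best one.

Most earlier results concern linear nodes. The cavity method predicts that their gap to the Shannon bound is exponentially small in $K$ [3]. Rigorous upper bounds come from the second moment method [4], and lower bounds from counting arguments [5,6]. For general nodes, Jones, Marwaha, Sandhu and Shi [7] identified the optimum with that of a Gaussian spin glass, up to an error $o(\alpha^{-1/2})$ as the constraint density $\alpha$ diverges. Such estimates cannot order two very similar nodes at a fixed rate. We know of no earlier comparison of parity with all other nodes at a fixed rate, and of no proof that the parity coder improves monotonically with $K$. We obtain both without computing the distortions that are being compared.

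### A. The ensemble

Fix $\alpha>1$ and let $M=\lceil\alpha N\rceil$. A message $x$, uniform in $\{\pm1\}^M$, is compressed to a word $\sigma\in\{\pm1\}^N$, so the rate is $1/\alpha$.

A *literal* is one of the $2N$ functions $\sigma\mapsto\pm\sigma_i$. Let $\nu$ be a probability law on *nodes* $f:\{\pm1\}^K\to\{\pm1\}$. Nodes may ignore some of their inputs, so all degrees up to $K$ are allowed. Each constraint $a$ independently receives a node $f_a$ drawn from $\nu$ and $K$ independent uniform literals $\ell_{a,1},\dots,\ell_{a,K}$. The decoder outputs
$$x_a^*(\sigma)=f_a\big(\ell_{a,1}(\sigma),\dots,\ell_{a,K}(\sigma)\big).$$
The energy and the distortion under optimal encoding are
$$H(\sigma)=\#\{a:x_a^*(\sigma)\ne x_a\},\qquad D_N(\nu)=\frac1M\,\mathbb E\min_\sigma H(\sigma).$$

Write $\chi_K(w)=w_1\cdots w_K$ for parity, and $\rho_K$ for the uniform law on balanced nodes. These are the random nodes of [1,2], drawn here afresh for each constraint rather than from a short list. For $\chi_K$ and $\rho_K$ the random signs of the literals have no effect on the distortion. For other nodes they are an assumption, as in [7].

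Let $h$ be the binary entropy, in natural units. Shannon's converse gives $D_N(\nu)\ge D$, where $D\in(0,1/2)$ solves $\alpha(\log2-h(D))=\log 2$. We set
$$B=2\sqrt{D(1-D)},\qquad \Lambda=\alpha(1-B).$$
The influence $\mathrm{Inf}_i(f)$ is the probability that flipping input $i$ changes $f$ at a uniform point. The total influence is $I(f)=\sum_i\mathrm{Inf}_i(f)$, and $I(\nu)$ is its average under $\nu$. One has $I(f)\le K$, with equality only for $f=\pm\chi_K$.

Positive constants $c,C$, and the meaning of "$K$ large", depend only on $\alpha$. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed.

### B. Results

**Theorem 1.** *For every $\alpha>1$ there is $K_0(\alpha)$ such that, for all $K\ge K_0(\alpha)$ and every law $\nu$ on nodes with $K$ inputs,*
$$\liminf_{N\to\infty}\,\big[D_N(\nu)-D_N(\chi_K)\big]\ \ge\ e^{-2\alpha K}\,\big(K-I(\nu)\big).$$

The next statement holds for all degrees. Let $\nu\otimes\nu'$ be the law of the node $f(w)f'(w')$, where $f$ and $f'$ are drawn independently from $\nu$ and $\nu'$ and have separate inputs.

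**Theorem 2.** *For every $\alpha>1$ and all laws $\nu,\nu'$, of any degrees,*
$$D_N(\nu\otimes\nu')\le D_N(\nu)+\sqrt{\log(M+1)/M}.$$
*Moreover, for every $K\ge1$,*
$$D_N(\chi_{K+1})\le\big(1-e^{-\alpha(K+1)}\big)D_N(\chi_K)+o(1).$$

The last statement measures what is lost by using random nodes.

**Theorem 3.** *Fix $\alpha>1$ and let $K$ be large. Set $J=K$ if $\nu=\chi_K$, and $J=K/2$ if $\nu=\rho_K$. In both cases*
$$cK^{-3/2}e^{-\Lambda J}-o(1)\ \le\ D_N(\nu)-D\ \le\ Ce^{-\Lambda J}+o(1).$$

Thus a random node with $K$ inputs is worth a parity check with $K/2+O(\log K)$ inputs. For parity, $\Lambda$ is the exponent predicted in [3], although the upper bound excludes the growing prefactor $\sqrt K$ given there.

### C. The Parity Source Coder

We begin with Theorem 2, whose proof contains our main tool. Suppose that we multiply the output of each constraint by a fresh random function $z_a(\sigma)$. A word $\sigma(x)$ that encoded $x$ now encodes the message $(x_az_a(\sigma(x)))_a$, with the same errors. The difficulty is that this new message need not be uniform. It turns out to be almost uniform, whatever the encoder.

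**Lemma 1.** *Let $\Gamma=\{\pm1\}^m$, with coordinatewise multiplication, and let $\gamma\mapsto\sigma(\gamma)$ be any map from $\Gamma^M$ to $\{\pm1\}^N$. Let $z_1,\dots,z_M$ be i.i.d. random functions from $\{\pm1\}^N$ to $\Gamma$, and put*
$$\Phi(\gamma)_a=\gamma_a\,z_a(\sigma(\gamma)).$$
*Suppose that $Y(\gamma,z)$ changes by at most $1$ when one $\gamma_a$ is changed. Then, for $\gamma$ uniform and independent of $z$,*
$$\mathbb E\,Y(\gamma,z)\le\mathbb E\,Y(\Phi(\gamma),z)+\sqrt{2^{m-1}M\log(M+1)}.$$

*Proof.* Fix $\gamma,\gamma'$ and let $p$ be the law of $z_1(\sigma(\gamma))z_1(\sigma(\gamma'))$. Then
$$\mathbb P\big(\Phi(\gamma)=\Phi(\gamma')\big)=\prod_a p(\gamma_a\gamma'_a).$$
All rearrangements of the sequence $(\gamma_a\gamma'_a)_a$ have the same probability under $p^{\otimes M}$. The right side is therefore at most the inverse of the number of distinct rearrangements, whatever $p$ is.

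When we sum over $\gamma'$, each empirical distribution of this sequence contributes at most $1$. Hence
$$\mathbb E_z\,|\Phi^{-1}(\Phi(\gamma))|\le(M+1)^{2^m}.$$
For given $z$, the relative entropy of the law of $\Phi(\gamma)$ with respect to the uniform law is $\mathrm{KL}_z=\mathbb E_\gamma\log|\Phi^{-1}(\Phi(\gamma))|$. By Jensen's inequality, $\mathbb E_z\mathrm{KL}_z\le2^m\log(M+1)$.

Marton's transportation inequality [8] states that the means of a $1$-Lipschitz function of $M$ coordinates, under a product law and under another law, differ by at most $\sqrt{M\,\mathrm{KL}/2}$. We apply it for each $z$ and use Jensen's inequality again. ∎

*Proof of Theorem 2.* Condition on the nodes and literals of the $\nu$-system. Take $\gamma=x$, let $\sigma(x)$ be a ground state, and let $z_a$ be the additional node evaluated on its fresh literals. Let $Y$ be the ground state energy of the new system. With the message $\Phi(x)$, the word $\sigma(x)$ violates the same constraints as before. Thus $Y(\Phi(x),z)\le\min H$, and Lemma 1 gives the first inequality.

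For the second inequality, $z_a$ is a single literal. Call $a$ *private* if the variable of $z_a$ occurs in no old constraint and in no other $z_b$. Flipping this variable repairs $a$ if it is violated, and affects nothing else.

Let $\iota$ be the fraction of variables that occur in no old constraint, so that $\iota\to e^{-\alpha K}$ in probability. Given the old system and $x$, each $a$ is private with probability $\iota(1-1/N)^{M-1}$. Therefore
$$\mathbb E\,Y(\Phi(x),z)\le\big(1-e^{-\alpha(K+1)}\big)\,\mathbb E\min H+o(N),$$
and Lemma 1 concludes the proof. ∎

For Theorem 1 we shall use Lemma 1 to replace any node by one that is at least as good and whose low-energy configurations form small, well separated clusters. Between clusters, the new node behaves almost exactly like parity. Inside a cluster it is less sensitive than parity, and this costs energy. The next section develops the description of the clusters.

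## II. THE GENERAL FORMALISM

### A. Counting pairs of configurations

Write $q(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$ for the overlap, and $\delta=(1-|q|)/2$. For fixed $\sigma$, the signs $e_a(\sigma)=x_ax_a^*(\sigma)$ are uniform, and independent of each other and of the nodes and literals. For two configurations with overlap $q$, Fourier expansion gives
$$\mathbb E\,e_a(\sigma)e_a(\tau)=\xi(q):=\mathbb E_\nu\sum_T\hat f(T)^2q^{|T|}.$$

Let $D_1=(D+1/2)/2$. For $d\in[D,D_1]$ put
$$\lambda=\operatorname{artanh}(1-2d),\qquad a_d=\frac\alpha2\Big(1-\frac1{\cosh\lambda}\Big),\qquad \omega_d=\log2-\alpha\big(\log2-h(d)\big).$$
Then $\lambda(1-2d)-\log\cosh\lambda=\log2-h(d)$. At $d=D$ we have $1/\cosh\lambda=B$, $a_D=\Lambda/2$ and $\omega_D=0$.

For $d=D$ and fixed $\sigma$, let $\tilde{\mathbb P}$ be the law of the system tilted by $\exp(\lambda\sum_ae_a(\sigma))$. Under this law the constraints are violated at $\sigma$ independently with probability $D$, and the nodes and literals keep their law. For any event $\mathcal A$ and any $y\ge0$,
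$$\mathbb P\big(H(\sigma)\le(D+y)M,\ \mathcal A\big)\le2^{-N}e^{2\lambda yM}\,\tilde{\mathbb P}(\mathcal A).\tag{1}$$

The following lemma combines the second moment method, as in [4], with concentration, as in [9].

**Lemma 2.** *Define*
$$\psi_d(q)=\min\Big\{2\omega_d-\frac{q^2}2+\alpha\max(\xi(q),0),\ \ \omega_d+h(\delta)-a_d\big(1-\xi(q)\big)\Big\}.$$
*For $y\ge0$, the expected number of ordered pairs with overlap $q$ and both energies at most $(d+y)M$ is at most $\exp\big(N[\psi_d(q)+4\alpha\lambda y]+O(1)\big)$. If $\psi_d\le2\omega_d+\kappa$ on $[-1,1]$, with $\kappa\ge0$, then*
$$D_N(\nu)\le d+\sqrt{\kappa/(2\alpha)}+o(1).$$

*Proof.* There are at most $2^Ne^{Nh(\delta)}$ pairs with overlap $q$, and $h(\delta)\le\log2-q^2/2$. We apply the Chernoff bound to $\sum_a(e_a(\sigma)+e_a(\tau))$, using
$$\mathbb E\,e^{t(e_a(\sigma)+e_a(\tau))}=\cosh^2t+\xi\sinh^2t.$$
At $t=\lambda$ this is at most $e^{\max(\xi,0)}\cosh^2\lambda$. At $t=\lambda/2$ it equals $[1-a_d(1-\xi)/\alpha]\cosh\lambda$. These choices give the two terms of the minimum.

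The number of configurations with $H\le dM$ has mean $e^{N\omega_d+o(N)}$. By the Cauchy–Schwarz inequality it is positive with probability at least $e^{-\kappa N-o(N)}$. On the other hand, the bounded differences inequality gives
$$\mathbb P(\min H\le\mathbb E\min H-t)\le e^{-2t^2/M}.$$
Comparing the two bounds proves the last claim. ∎

We need one elementary estimate. Fix $\delta_0\in(0,1/4)$ with $h(\delta_0)\le a_{D_1}/4$, and note that $a_d\ge a_{D_1}$. For large $J$,
$$h(\delta)-a_d\big(1-e^{-2J\delta}\big)\le\begin{cases}e^{-a_d(2J-1)},&0\le\delta\le J^{-5},\\ -\delta,&J^{-5}\le\delta\le\delta_0.\end{cases}\tag{2}$$
To see this, use $h(\delta)\le\delta\log(e/\delta)$ and distinguish three ranges.

- For $\delta\le J^{-5}$, the left side is at most $\delta\log(e/\delta)-a_d(2J-1)\delta$, whose maximum is $e^{-a_d(2J-1)}$.
- For $J^{-5}\le\delta\le1/(2J)$, it is at most $\delta[\log(e/\delta)-a_dJ]\le-\delta$.
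- For $1/(2J)\le\delta\le\delta_0$, it is at most $-a_d/4\le-h(\delta)\le-\delta$.

### B. Paired nodes: Low-energy configurations

From now on
$$L=\lfloor K/10\rfloor,\qquad\eta=K^{-4},\qquad\Delta=K^{-9}.$$
A node $F(w_1,\dots,w_K,w'_1,\dots,w'_L)$ is *paired* if, for each $j\le L$, flipping both $w_j$ and $w_j'$ flips $F$. An example is $\chi_K(w)$, which ignores $w'$. We refer to the $K+L$ input positions as *slots*.

Every Fourier monomial of a paired node contains exactly one of $w_j,w_j'$ for each $j\le L$. Any law $\mu$ on paired nodes therefore satisfies
$$|\xi(q)|\le|q|^L\le e^{-2L\delta},\qquad I(\mu)\ge L.$$

Call $\sigma$ *low* if $H(\sigma)\le(D+2\Delta)M$. Call a variable *unstable* in $\sigma$ if flipping it strictly lowers $H$. The next lemma is in the spirit of the proofs of clustering and freezing in [10,11].

**Lemma 3.** *Let $K$ be large and let $\mu$ be a law on paired nodes. With probability $1-o(1)$, the system with $M$ constraints, or with $M-1$ constraints, has the following properties.*

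*(a) $\min H\le(D+\Delta)M$.*

*(b) Any two low configurations satisfy $|q|\le\eta$ or $|q|\ge1-2\eta$.*

*(c) Let $\sigma$ be low, and let $\tau^1,\dots,\tau^n$ be within Hamming distance $\eta N$ of $\sigma$, with $n$ arbitrary. Suppose that at most $\eta N/2$ variables are unstable in at least one $\tau^l$. Then $\sigma,\tau^1,\dots,\tau^n$ all agree outside a set of at most $\eta N$ variables.*

*Proof.* Removing one constraint changes the moment bounds by bounded factors, so we treat $M$ constraints. Take $d=D$.

For $\delta\ge\delta_0$ we have $\alpha|q|^L\le q^2/4$, so $\psi_D(q)\le-q^2/4$. For $\delta\le\delta_0$ we use (2) with $J=L$, noting that $\eta\ge L^{-5}$. It follows that $\psi_D\le Ce^{-\Lambda L}$ everywhere, and that $\psi_D\le-\eta^2/4$ for $\eta\le|q|\le1-2\eta$. The first bound gives (a), by Lemma 2 and concentration. The second gives (b), since $8\alpha\lambda\Delta<\eta^2/4$.

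Suppose that (c) fails, and let $T_l$ be the set on which $\tau^l$ differs from $\sigma$. Some partial union $U=T_1\cup\dots\cup T_m$ then has size in $(\eta N,2\eta N]$. Remove from $U$ the variables that are unstable in some $\tau^l$, and call the rest $W$. Then $|W|\ge\eta N/2$.

For a slot $p$ of a constraint $a$, put
$$X_{a,p}=e_a(\sigma)\,\mathbf 1\{a\text{ is sensitive to slot }p\text{ at }\sigma\}-2\cdot\mathbf 1\{\text{another slot of }a\text{ reads a variable of }U\}.$$
Take $i\in W\cap T_l$ with $l\le m$, and let $\tau'$ be $\tau^l$ with $i$ flipped back. We claim that
$$0\ge H(\tau^l)-H(\tau')\ge\sum_{(a,p)\text{ reading }i}X_{a,p}.$$
The first inequality says that $i$ is not unstable. For the second, consider a constraint that reads $i$. If only one of its slots reads $U$, it contributes exactly $X_{a,p}$ to the energy difference. Otherwise it contributes at least $-1$, while its terms in the sum are at most $-1$.

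Let $X_a$ be the sum of $X_{a,p}$ over the slots of $a$ that read $W$. Summing over $i\in W$ gives $\sum_aX_a\le0$.

We now bound the probability of this event for fixed $\sigma,U,W$. The values of the literals at $\sigma$ are uniform and independent of their indices. The probability that exactly one slot of $a$ reads $U$, that this slot reads $W$, and that $a$ is sensitive to it is therefore
$$I(\mu)\frac{|W|}N\Big(1-\frac{|U|}N\Big)^{K+L-1}\ge\frac{L\eta}3.$$
On this event the tilted mean of $e^{-\lambda X_a}$ is $B$. In all other cases with at most one slot reading $U$, we have $X_a=0$. If $j\ge2$ slots read $U$, then $X_a\ge-3j$. Hence
$$\tilde{\mathbb E}\,e^{-\lambda X_a}\le1-(1-B)\frac{L\eta}3+\sum_{j\ge2}\frac{(4K\eta e^{3\lambda})^j}{j!}\le1-(1-B)\frac{L\eta}4.$$
There are at most $e^{CN\eta\log K}$ choices of $(U,W)$. By (1) and a union bound over $\sigma,U,W$, property (c) fails with probability at most
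$$\exp\big(N[C\eta\log K+C\Delta-\Lambda L\eta/4]\big),$$
which tends to zero when $K$ is large. ∎

### C. Statistical analysis: The cost of one constraint

Fix a law $\mu$ on paired nodes and an inverse temperature $\beta\ge1/\Delta$. We add the usual Gaussian perturbation
$$V(\sigma)=N^{1/3}\sum_{p\ge1}2^{-p}u_pV_p(\sigma).$$
Here the $V_p$ are independent centered Gaussian fields with covariance $q(\sigma,\tau)^p$, and the parameters $u_p$ are independent and uniform on $[1,2]$. Uniformly in $u$, we have $\mathbb E\max_\sigma|V(\sigma)|=O(N^{5/6})$.

Let $G(\sigma)=e^{-\beta H(\sigma)+V(\sigma)}/Z$ be the Gibbs measure with $M-1$ constraints, and let $\langle\cdot\rangle$ denote its average. Independent samples $\sigma^1,\sigma^2,\dots$ from $G$ are called replicas, and $q_{lm}$ denotes their overlaps. In what follows $\mathbb E$ and $\mathbb P$ include the replicas, with $u$ held fixed.

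Put $b=1-e^{-\beta}$. Draw an independent integer $k\ge1$ with probability $b^k/(k\beta)$, and let $S=(\sigma^1,\dots,\sigma^k)$. For a node $F$, let $P_S(F)$ be the probability over fresh literals that $F$ takes the same value on all members of $S$.

Now add one constraint with node $F$, and let $\mathbf v(\sigma)$ indicate that it is violated. Expanding the logarithm as in [12,13], and averaging over the new message bit, we obtain
$$-\frac1\beta\,\mathbb E\log\langle e^{-\beta\mathbf v}\rangle=\sum_{k\ge1}\frac{b^k}{k\beta}\,\mathbb E\langle\mathbf v\rangle^k=\frac12\,\mathbb EP_S(F).\tag{3}$$
A good node is thus one that is rarely constant on $S$.

To describe $S$ we use the Ghirlanda–Guerra identities [14], in the form of [15, Theorem 3.2] and [16, Theorem 2]. Their hypothesis is that $\mathbb E|\log Z-\mathbb E\log Z|=o(N^{2/3})$, uniformly over $u_p\in[0,3]$. It holds here, since bounded differences and Gaussian concentration give $O(\sqrt N)$. The conclusion is that, for $n\ge2$, $p\ge1$ and any sequence of functions $\varphi=\varphi_N(\sigma^1,\dots,\sigma^n)$ bounded by $1$,
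$$\mathbb E[\varphi\,q_{1,n+1}^p]-\frac1n\,\mathbb E[\varphi]\,\mathbb E[q_{12}^p]-\frac1n\sum_{l=2}^n\mathbb E[\varphi\,q_{1l}^p]\longrightarrow0\quad\text{in }L^1(du).\tag{4}$$

We shall use countably many triples $(\varphi,n,p)$. Every subsequence therefore has a further subsequence along which all these errors vanish for almost every $u$. Our aim is a lower bound on the lower limit of a bounded quantity averaged over $u$. By Fatou's lemma, it is enough to fix one such $u$ and work along that subsequence. We may also assume that the probabilities of $q_{12}\ge1-2\eta$ and of $q_{12}\le-1+2\eta$ converge. This convention is in force until the end of the proof of (9) below.

Write $\sigma^l\sim\sigma^m$ if $q_{lm}\ge1-2\eta$. The connected components of $S$ under this relation are its *clusters*, and $r$ is their number. A variable *moves* in a cluster $\mathcal C$ if it is not constant on $\mathcal C$. Let $\varepsilon_{\mathcal C}$ be the fraction of variables that move in $\mathcal C$. When $r=1$ we write simply $\varepsilon$, and we set
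$$\bar\varepsilon=\mathbb E[\varepsilon\,\mathbf 1\{r=1\}].$$

**Lemma 4.** *Let $K$ be large. Outside an event of probability at most $C_K/\beta+o(1)$, where $C_K$ depends only on $\alpha$ and $K$, the following hold.*

*(a) Every cluster has $\varepsilon_{\mathcal C}\le\eta$. If $r=1$, then $\varepsilon\ge e^{-\alpha(K+L)}/4$.*

*(b) For any $j$ members of $S$ in distinct clusters, the values of a uniform literal on them have a law within $\ell^1$ distance $2j\sqrt\eta$ of the uniform law on $\{\pm1\}^j$.*

*In addition, for every $j\ge1$,*
$$\mathbb P(r=j)\le\mathbb P(r=1)+o(1),\qquad\mathbb E\Big[\mathbf 1\{r=j\}\sum_{\mathcal C}\varepsilon_{\mathcal C}\Big]\le\bar\varepsilon+o(1).\tag{5}$$

Part (b) and (5) reflect Panchenko's theorem that the contents of the clusters are independent of their weights [16]. We derive what we need directly from (4).

*Proof.* We have
$$G(H>\min H+\Delta M)\le2^Ne^{-M+2\max|V|}.$$
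By Lemma 3(a), each replica is therefore low with probability $1-o(1)$. By Lemma 3(b), the overlaps then avoid the range $\eta<|q|<1-2\eta$, and $\sim$ is an equivalence relation.

Outside that range, the indicators of $q\ge1-2\eta$ and of $q\le-1+2\eta$ agree with continuous functions. By polynomial approximation, (4) holds with $q^p$ replaced by either indicator.

Let $\zeta=\lim\mathbb P(\sigma^1\not\sim\sigma^2)$. For $l\le n$, let $n_l$ count the replicas among the first $n$ that are equivalent to $\sigma^l$. Then (4) becomes
$$\mathbb E[\varphi\,\mathbf 1\{\sigma^{n+1}\sim\sigma^l\}]=\mathbb E\Big[\varphi\,\frac{n_l-\zeta}n\Big]+o(1).\tag{6}$$
This also holds for $n=1$ and constant $\varphi$, by the definition of $\zeta$. The law of $k$ does not depend on $N$, so statements about each fixed number of replicas pass to $S$ by dominated convergence.

*Part (a).* Let $\sigma^{(i)}$ be $\sigma$ with variable $i$ flipped. Flipping an unstable variable lowers $H$ by at least $1$, so
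$$G(i\text{ is unstable})\le e^{-\beta}\big\langle e^{V(\sigma^{(i)})-V(\sigma)}\big\rangle.$$
For fixed $\sigma$, the variance of $X=V(\sigma^{(i)})-V(\sigma)$ and all the covariances $\operatorname{Cov}(X,V(\tau))$ are $O(N^{-1/3})$. Tilting a Gaussian law by $e^X$ shifts each $V(\tau)$ by this covariance. Hence
$$\mathbb E[e^XG(\sigma)]\le(1+o(1))\,\mathbb EG(\sigma),$$
uniformly in $\sigma$ and $i$.

It follows that the expected fraction of unstable variables in one replica is at most $e^{-\beta}+o(1)$. Since $\mathbb Ek\le e^\beta/\beta$, Markov's inequality shows that more than $\eta N/2$ variables are unstable somewhere in $S$ with probability at most $2/(\eta\beta)+o(1)$. Outside this event, Lemma 3(c) gives $\varepsilon_{\mathcal C}\le\eta$.

With probability $1-o(1)$, at least $\frac34e^{-\alpha(K+L)}N$ variables occur in no constraint. Without the perturbation, two replicas differ on at least a third of them, except with exponentially small probability. The perturbation multiplies this probability by at most $e^{4\max|V|}$, which is $e^{o(N)}$ with probability $1-o(1)$. Since $\mathbb P(k=1)\le1/\beta$, the lower bound on $\varepsilon$ follows.

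*Part (b).* Fix $j\ge2$ and a function $\phi:\{\pm1\}^{j-1}\to\{\pm1\}$. Define the configuration $\tau$ by $\tau_i=\phi(\sigma_i^1,\dots,\sigma_i^{j-1})$, and call a replica *special* if its overlap with $\tau$ is at least $2\sqrt\eta$.

If $m$ special replicas have pairwise overlaps at most $\eta$, the Cauchy–Schwarz inequality applied to their sum gives $4\eta m^2\le m+\eta m^2$. Thus $m\le1/(3\eta)$.

Let $\mathcal A_n$ be the event that $\sigma^1,\dots,\sigma^j$ are pairwise inequivalent, that $\sigma^j$ is special, and that none of $\sigma^{j+1},\dots,\sigma^{j+n}$ is equivalent to $\sigma^j$. The replicas $\sigma^j,\dots,\sigma^{j+n}$ are exchangeable, and at most $1/(3\eta)$ of them are both special and inequivalent to all the others. Therefore
$$\mathbb P(\mathcal A_n)\le\frac1{3\eta(n+1)}+o(1).$$
On the other hand, (6) gives
$$\mathbb P(\mathcal A_n)=\mathbb P(\mathcal A_0)\prod_{m=j}^{j+n-1}\Big(1-\frac{1-\zeta}m\Big)+o(1),$$
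and the product is of order $n^{\zeta-1}$. If $\zeta>0$, letting $n\to\infty$ shows that $\mathbb P(\mathcal A_0)\to0$. If $\zeta=0$, the same conclusion holds because $\mathcal A_0$ requires $\sigma^1\not\sim\sigma^2$.

There are finitely many functions $\phi$, so we may assume that $\sigma^j$ is special for none of them. For a uniform literal $\ell$, the mean absolute conditional bias of $\ell(\sigma^j)$, given the preceding values, equals
$$\max_\phi\ \mathbb E_\ell\big[\ell(\sigma^j)\,\phi(\ell(\sigma^1),\dots,\ell(\sigma^{j-1}))\big].$$
Conditioning on the sign of $\ell$ writes each expectation as the average of two overlaps of the kind just bounded. The bias is thus at most $2\sqrt\eta$. The first value $\ell(\sigma^1)$ is exactly uniform. Adding these errors one coordinate at a time proves (b).

*Proof of (5).* Let $\varphi_n$ be a symmetric function of $n$ replicas, with values in $[0,1]$, that vanishes unless they are all equivalent. Assume that $\varphi_1$ is constant.

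Consider a partition of $\{1,\dots,k\}$ into a marked block of size $n$ and other blocks of sizes $n_2,\dots,n_j$. We start from the marked block and add the other replicas one at a time, using (6). The expectation of $\varphi_n$ on the marked block, restricted to the event that the clusters form this partition, is
$$\mathbb E[\varphi_n]\ \zeta^{j-1}(j-1)!\ \frac{(n-1)!}{(k-1)!}\ \prod_{l=2}^j(1-\zeta)_{n_l-1}+o(1),$$
where $(t)_m=t(t+1)\cdots(t+m-1)$.

In a sum over ordered sizes, these partitions carry the multiplicity $k!/((j-1)!\,n!\,n_2!\cdots n_j!)$. We multiply by $b^k/(k\beta)$ and use
$$\sum_{m\ge1}\zeta(1-\zeta)_{m-1}\frac{b^m}{m!}=1-(1-b)^\zeta.$$
This gives
$$\mathbb E\Big[\mathbf 1\{r=j\}\sum_{\mathcal C}\varphi_{|\mathcal C|}(\mathcal C)\Big]=\big(1-e^{-\beta\zeta}\big)^{j-1}\sum_{n\ge1}\frac{b^n}{n\beta}\,\mathbb E\varphi_n+o(1).$$
The main term is largest for $j=1$. Taking $\varphi$ equal to $1$, and then to $\varepsilon_{\mathcal C}$, on equivalent replicas proves (5). ∎

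## III. NON-LINEAR NODES

### A. Comparison with parity

We now prove Theorem 1. Write $\chi=\chi_K$. For a node $f$, put $g=f\chi$. Flipping an input changes exactly one of $f$ and $g$, so
$$I(g)=K-I(f).$$
Permuting the inputs of each node does not affect $D_N(\nu)$. We may therefore assume that the first $L$ inputs are the least influential ones for $g$, which gives
$$\sum_{j\le L}\mathrm{Inf}_j(g)\le I(g)/10.$$
Define $v_j=w_jw_j'$ for $j\le L$ and $v_j=w_j$ for $j>L$, and set
$$F(w,w')=f(v)\,w_1'\cdots w_L'=\chi(w)\,g(v).$$
This is a paired node. Let $\mu_1$ be its law when $f$ is drawn from $\nu$.

We apply Lemma 1 with $m=L+1$. Let $\gamma_a$ consist of $x_a$ and the signs of the first $L$ literals of constraint $a$. Condition on the rest of the $\nu$-system, and let $\sigma(\gamma)$ be its ground state. With fresh literals $\ell'_{a,j}$, take
$$z_a=\Big(\prod_{j\le L}\ell'_{a,j},\ \ell'_{a,1},\dots,\ell'_{a,L}\Big).$$
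In the $F$-system with data $\Phi(\gamma)$, the word $\sigma(\gamma)$ violates exactly the constraints that it violated in the $f$-system with data $\gamma$. Therefore
$$D_N(\mu_1)\le D_N(\nu)+o(1).\tag{7}$$

It remains to compare $F$ with $\chi$. We do this in the setting of Section II C, with an arbitrary law $\mu$ on paired nodes as the background. Call $S$ *regular* if it satisfies parts (a) and (b) of Lemma 4. Let $P'_S(F)$ be the probability that $F$ is constant on each cluster separately. Put
$$r_0=\lceil K^{3/2}\rceil,\qquad\vartheta=2^{1-r_0}+(8r_0/K^2)^L.$$
The error $\vartheta$ decays faster than any exponential in $K$.

**Lemma 5.** *For every regular $S$ and every paired node $F$,*
$$\big|P_S(F)-2^{1-r}P'_S(F)\big|\le\vartheta.$$

*Proof.* Suppose first that $r\le r_0$. The values of a uniform literal on $S$ form a column in $\{\pm1\}^k$, whose law we call $\pi$. Let $\pi_0$ be the law of a column that is constant on each cluster, with independent uniform values on different clusters. Regularity gives $\|\pi-\pi_0\|_1\le2r\eta+2r\sqrt\eta$. The signed measure $\pi^{\otimes2}-\pi_0^{\otimes2}$ therefore has norm at most $8r/K^2$.

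Consider the following function of the $K+L$ input columns:
$$\Theta=\mathbf 1\{F\text{ is constant on }S\}-2^{1-r}\,\mathbf 1\{F\text{ is constant on each cluster}\}.$$
Integrating a single pair of columns $(w_j,w_j')$ against $\pi_0^{\otimes2}$ makes $\Theta$ vanish, whatever the other columns are. Indeed, this law is invariant under multiplying both columns by a common uniform sign on each cluster. Since $F$ is paired, this operation multiplies the output on each cluster by that sign.

In computing $\mathbb E\Theta$, we may thus replace the law of each of the $L$ pairs by $\pi^{\otimes2}-\pi_0^{\otimes2}$. Since $|\Theta|\le1$, we obtain $|\mathbb E\Theta|\le(8r/K^2)^L$.

If $r>r_0$, apply the same argument to $r_0$ replicas from distinct clusters. It gives $P_S(F)\le\vartheta$. We also have $2^{1-r}P_S'(F)\le\vartheta$, and the claim follows. ∎

Inside the clusters there are two opposite effects. The node $F$ sometimes ignores a move that parity would detect. It can also detect moves of its extra inputs $w'$. Our choice of the first $L$ inputs makes the second effect the smaller one.

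**Lemma 6.** *For $K$ large, $S$ regular and $F=\chi(w)g(v)$ as above,*
$$P_S'(F)-P_S'(\chi)\ge I(g)\Big[\frac34\,\varepsilon\,\mathbf 1\{r=1\}-\frac18\sum_{\mathcal C}\varepsilon_{\mathcal C}\Big].$$

*Proof.* Fix a cluster $\mathcal C$, and let $R$ be the set of slots whose variable moves in $\mathcal C$. Each slot belongs to $R$ independently with probability $\varepsilon_{\mathcal C}\le\eta$. The value of $v$ at a fixed member of $\mathcal C$ is uniform and independent of the indices of the literals.

Suppose that $r=1$ and that $R$ consists of the single slot $w_i$. Then $\chi$ is not constant, while $F$ is constant exactly when $g$ is sensitive to input $i$. The probability that $F$ is constant and $\chi$ is not is therefore at least
$$\varepsilon(1-\varepsilon)^{K+L-1}I(g)\ge\tfrac34\,\varepsilon\, I(g).$$

Conversely, for any $r$, suppose that $\chi$ is constant on each cluster and $F$ is not. Then on some cluster $\mathcal C$ the function $\chi$ is constant and $g(v)$ is not.

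If $|R|=1$, the moving slot must be one of the $w_j'$. This case has probability at most
$$\varepsilon_{\mathcal C}\sum_{j\le L}\mathrm{Inf}_j(g)\le\varepsilon_{\mathcal C}I(g)/10.$$
If $|R|\ge2$, write $i(p)$ for the coordinate of $v$ that is affected by slot $p$. The function $g$ must change along some edge of the subcube through $v$ in the directions $i(p)$, $p\in R$. A union bound over these edges shows that this has probability at most $2^{|R|-1}\sum_{p\in R}\mathrm{Inf}_{i(p)}(g)$. Summing over $R$ gives at most
$$2I(g)\,\varepsilon_{\mathcal C}\big[(1+2\eta)^{K+L}-1\big]\le\varepsilon_{\mathcal C}I(g)/40.$$
We add the two cases and sum over the clusters. ∎

Combining Lemmas 4–6 with $\sum_{j\ge1}2^{1-j}=2$, and enlarging $C_K$, we obtain
$$\mathbb E[P_S(F)-P_S(\chi)]\ge\tfrac12I(g)\,\bar\varepsilon-2\vartheta-C_K/\beta-o(1).\tag{8}$$

We next bound $\bar\varepsilon$ from below. Draw the node of the added constraint from $\mu$, and let $\langle\cdot\rangle'$ be the Gibbs average with all $M$ constraints. Jensen's inequality and the symmetry between constraints give
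$$-\frac1\beta\,\mathbb E\log\langle e^{-\beta\mathbf v}\rangle=\frac1\beta\,\mathbb E\log\langle e^{\beta\mathbf v}\rangle'\ge\mathbb E\langle\mathbf v\rangle'=\frac{\mathbb E\langle H\rangle'}M\ge D.$$
By (3), Lemma 5 and (5), this implies
$$2D\le2\,\mathbb P(r=1)+\vartheta+C_K/\beta+o(1).$$
For $K$ large, and $\beta$ large in terms of $\alpha$ and $K$, Lemma 4(a) now gives
$$\bar\varepsilon\ge\tfrac D5\,e^{-1.1\alpha K}-o(1).$$

If $f\ne\pm\chi$, then $g$ changes along at least one edge of the cube, so $I(g)\ge2^{1-K}$. The first term of (8) then dominates $\vartheta$ for $K$ large, and dominates $C_K/\beta$ for $\beta$ large. If $f=\pm\chi$, the left side of (8) and $I(g)$ both vanish. In all cases,
$$\tfrac12\,\mathbb E[P_S(F)-P_S(\chi)]\ge e^{-2\alpha K}\big(K-I(f)\big)-o(1).\tag{9}$$
The thresholds on $K$ and $\beta$ do not depend on $\mu$, on $f$, on $u$ or on the subsequence. As explained after (4), inequality (9) therefore holds along the full sequence once it is averaged over $u$.

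Finally, we interpolate. For $t\in[0,1]$, let $\mu_t$ choose a node from $\mu_1$ with probability $t$, and choose $\chi$ otherwise. For the corresponding perturbed system with $M$ constraints, put
$$\Psi_N(t)=-\frac1{\beta M}\,\mathbb E_u\mathbb E\log Z.$$
Then $|\Psi_N(t)-D_N(\mu_t)|\le1/\beta+o(1)$. Differentiating the product law of the constraints and using (3) gives
$$\Psi_N'(t)=\tfrac12\,\mathbb E_{f\sim\nu}\,\mathbb E_u\,\mathbb E[P_S(F)-P_S(\chi)],$$
with background law $\mu_t$. This derivative is bounded, so (9) and Fatou's lemma yield
$$\liminf_{N\to\infty}\,[D_N(\mu_1)-D_N(\chi)]\ge e^{-2\alpha K}\big(K-I(\nu)\big)-2/\beta.$$
Letting $\beta\to\infty$ and using (7) proves Theorem 1. ∎

### B. Random nodes

We now prove Theorem 3.

*Lower bound.* The argument applies to any law $\nu$ with $I=I(\nu)\ge1$. We count the low-energy configurations that have no unstable variable.

Fix $\sigma$, take $d=D$, and work under $\tilde{\mathbb P}$. Let the number of constraints be Poisson with mean $M$. Conditioning this number to equal $M$ multiplies probabilities by at most $O(\sqrt M)$.

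The energy change caused by flipping one variable converges in law to the difference of independent Poisson variables with means $\alpha I(1-D)$ and $\alpha ID$. Let $p$ be the probability that this difference is negative. Keeping only the value $-1$, we find
$$p\ge e^{-\alpha I}\sqrt{\frac D{1-D}}\ \mathcal I_1(\alpha IB)\ge cI^{-1/2}e^{-\Lambda I},$$
where $\mathcal I_1(t)\sim e^t/\sqrt{2\pi t}$ is the modified Bessel function.

The groups of constraints with a given tuple of indices are independent, and each group affects the stability of at most $K$ variables. Finner's inequality [17] states that $\mathbb P(\bigcap_i\mathcal A_i)\le\prod_i\mathbb P(\mathcal A_i)^{1/K}$ when the events depend on independent inputs, each of which affects at most $K$ events. The tilted probability that no variable is unstable is thus at most $e^{-Np/K+o(N)}$.

By (1), the expected number of configurations with $H\le(D+y)M$ and no unstable variable is at most
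$$\exp\big(N[2\alpha\lambda y-p/K]+o(N)\big).$$
A ground state has no unstable variable, so
$$D_N(\nu)\ge D+\frac p{2\alpha\lambda K}-o(1).$$
The lower bounds follow from $I(\chi_K)=K$ and $I(\rho_K)=K2^{K-1}/(2^K-1)\le K/2+1$.

*Upper bound.* For parity, $\xi(q)=q^K$. The values of a uniform balanced node at two distinct points have correlation $-1/(2^K-1)$. For $\rho_K$ we therefore have
$$\xi(q)=\frac{(1+q)^K-1}{2^K-1}\le\Big(\frac{1+q}2\Big)^K.$$
In both cases $\xi(q)\le e^{-2J\delta}$.

Take $d=D+C_1e^{-\Lambda J}$. Then $\omega_d\ge cC_1e^{-\Lambda J}$ and $a_d=\Lambda/2-O(C_1e^{-\Lambda J})$. Choosing first $C_1$ and then $K$ large, we get $e^{-a_d(2J-1)}\le\omega_d$. By (2), it follows that $\psi_d\le2\omega_d$ for $\delta\le\delta_0$.

It remains to treat $|q|\le q_0:=1-2\delta_0$. For parity, $\alpha|q|^K\le q^2/2$ in this range, so Lemma 2 applies with $\kappa=0$.

For $\rho_K$, we have $\xi(q)\le0$ when $q\le0$. On $[0,q_0]$ the second derivative of $\xi$ is exponentially small in $K$. Hence
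$$\alpha\xi(q)-\frac{q^2}2\le\alpha\xi'(0)\,q-\frac{q^2}4\le\alpha^2\xi'(0)^2,\qquad\xi'(0)=\frac K{2^K-1}.$$
Lemma 2 now gives $D_N(\rho_K)\le d+CK2^{-K}+o(1)$.

Finally, put $\theta=1-2D$. Then $1-B<\theta^2$ and $\log2-h(D)\ge\theta^2/2$, so $\Lambda<2\log2$. The term $K2^{-K}$ is therefore negligible compared with $e^{-\Lambda K/2}$. ∎

In summary, at a fixed rate and for large degree, every departure from parity increases the optimal distortion in this ensemble, and random nodes lose a factor of two in the exponent. These statements concern optimal encoding, and leave untouched the algorithmic advantage of non-linear nodes observed in [1,2]. Our threshold $K_0(\alpha)$ is very large and does not cover the degrees used there. We conjecture that parity is optimal for every $K$ and every rate, but we have not proved this. It also remains open whether Theorem 1 holds without the random negations.

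## References

[1] S. Ciliberti, M. Mézard and R. Zecchina, *Message passing algorithms for non-linear nodes and data compression*, arXiv:cond-mat/0508723.

[2] S. Ciliberti, M. Mézard and R. Zecchina, *Lossy data compression with random gates*, Phys. Rev. Lett. **95**, 038701 (2005).

[3] S. Ciliberti and M. Mézard, *The theoretical capacity of the Parity Source Coder*, arXiv:cond-mat/0506652.

[4] E. Martinian and M. J. Wainwright, *Analysis of LDGM and compound codes for lossy compression and binning*, arXiv:cs/0602046.

[5] A. G. Dimakis, M. J. Wainwright and K. Ramchandran, *Lower bounds on the rate-distortion function of LDGM codes*, arXiv:0808.2073.

[6] S. Kudekar and R. Urbanke, *Lower bounds on the rate-distortion function of individual LDGM codes*, arXiv:0804.1697.

[7] C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, arXiv:2210.03006.

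[8] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory **32**, 445 (1986).

[9] A. M. Frieze, *On the independence number of random graphs*, Discrete Math. **81**, 171 (1990).

[10] M. Mézard, T. Mora and R. Zecchina, *Clustering of solutions in the random satisfiability problem*, Phys. Rev. Lett. **94**, 197205 (2005).

[11] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, Proc. 38th ACM STOC (2006).

[12] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, arXiv:cond-mat/0208280.

[13] D. Panchenko and M. Talagrand, *Bounds for diluted mean-fields spin glass models*, arXiv:math/0405357.

[14] S. Ghirlanda and F. Guerra, J. Phys. A **31**, 9149 (1998).

[15] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[16] D. Panchenko, *Hierarchical exchangeability of pure states in mean field spin glass models*, arXiv:1307.2207.

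[17] H. Finner, *A generalization of Hölder's inequality and some probability inequalities*, Ann. Probab. **20**, 1893 (1992).
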